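# Sharp Limits of Robust Periodic-Affine Policies in Stationary Newsvendor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a newsvendor network with backlogging can be controlled when lead times are zero, costs are linear and stationary, and every period's demand is chosen from the same uncertainty set. Performance is the worst-case profit lost relative to perfect demand information. Let $\theta$ be the largest ratio of holding cost to backlog penalty along a link. The periodic-affine policy with one-period subperiods, which is a base-stock policy, is within a factor $1+\theta$ of the best nonanticipative policy. Our main result is that this guarantee cannot be improved, for any rational $\theta>0$. No choice of subperiods improves it, even with arbitrary nonlinear decisions inside them. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic polynomial-time policy improves it either, even when the uncertainty set is given by a list of scenarios. If unused stock can be returned at cost, the barrier disappears: for scenario lists and fixed $\theta$, periodic policies give a polynomial-time approximation scheme. With or without returns, it is undecidable whether the optimal long-run average cost is at most a given number.

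## 1. Introduction

A pharmacy network serves customers of very different urgency. An acute prescription must be filled at once, while a routine refill can wait at a modest cost. Either may be served from several locations, and stock placed at the wrong location may stay there for a long time. Newsvendor networks describe such systems, but their state includes every inventory and every backlog, so dynamic programming is impractical.

Bandi, Han, and Nohadani (2019), henceforth BHN, address this difficulty with *periodic-affine policies*. These policies cut the horizon into subperiods. At the start of each one, they restore a predetermined stock level and order for the outstanding backlog. Two questions follow. How much does this decomposition lose against the best implementable policy? Can any tractable method lose less?

We answer both questions for networks with zero lead times, stationary linear costs, and the same uncertainty set in every period. The answer depends on one number, the largest holding-to-penalty ratio $\theta$ over the links.

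Our contributions are:

- *Guarantee*: One-period subperiods lose at most a factor $1+\theta$ (Theorem 1). Some networks force a loss arbitrarily close to this factor on every policy that resets to predetermined levels at predetermined times (Theorem 2). We also show that the exact optimality stated for networks in BHN's Theorems 3 and 4 fails.
- *Optimality among tractable policies*: For every rational $\theta>0$, no deterministic polynomial-time policy guarantees a smaller factor than $1+\theta$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 3). This is the main result. It applies to policies of any form, including those that learn from the demand and never compute a performance bound.
- *Algorithms*: If stock can be returned at cost, fully adjustable subperiods of length $L$ lose at most a factor $1+(1+\theta)/L$ in the long run. For scenario lists and fixed $\theta$, this gives an approximation scheme (Theorem 4).
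- *Exact solution*: For every rational $\theta>0$, with or without returns, comparing the optimal long-run average cost with a given number is undecidable (Theorem 5).

### 1.1. Literature review

Veinott (1965) gave conditions under which multi-product inventory problems have myopic solutions. Van Mieghem and Rudi (2002) introduced newsvendor networks and proved that the single-period solution remains optimal over time when sales are lost. With backlogging, they obtained this only for restricted networks and left the general case open.

Doğru et al. (2010) observed that an initial backlog can lower the cost of an assemble-to-order system, and built this into their lower bound. The closest result to ours is by DeValve and Myles (2025). For stochastic networks satisfying a cost condition, they show that a base-stock policy is within a factor 1.618 of the optimal total cost, purchasing included. Their policy assigns backlog to its cheapest activity, as ours does. Theorem 1 is elementary and follows the spirit of these papers. Our contribution lies in its converses.

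In robust optimization, Ben-Tal et al. (2004) introduced affine policies, and Bertsimas et al. (2010) proved them optimal for one station with interval demand. El Housni and Goyal (2021) showed that affine policies match the hardness of approximation for two-stage covering problems with budgeted uncertainty. Thomä et al. (2023) gave multi-stage guarantees, and Goerigk et al. (2022) studied multi-stage complexity. The standard hardness results in this area already arise from one round of uncertainty. In our instances the single-period problem is a small linear program, so all the difficulty comes from the dynamics. We know of no earlier sharp approximation threshold for dynamic newsvendor networks.

Our proofs borrow three ideas. The halving adversary comes from lower bounds for online covering (see Alon et al. 2009). The conversion of an interaction into small circuits is the counting argument of Krajíček et al. (1991). Reductions from probabilistic automata were used in control by Blondel and Tsitsiklis (2000) and in planning by Madani et al. (2003). For undecidability in queueing, see Gamarnik (2002).

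**Notation.** Vector inequalities are componentwise, and $a^+=\max(a,0)$. For a stock vector $y$, we write $y(A)$ for the stock at a source or set of sources $A$. The independence number of a graph is $\alpha(G)$. BHN's results are numbered as in their arXiv version. The Appendix contains the proofs.

## 2. Model

A network has sources $v$, sinks $k$, and links $\ell=(v,k)$. Every sink has at least one link. The matrices $R_S$ and $R_D$ record the source and the sink of each link.

In period $t$, the firm raises its stock from $u_{t-1}$ to $y_t\ge u_{t-1}$, observes the demand $d_t$, and ships $x_t\ge0$. Leftovers and backlogs start at zero and evolve as

$$u_t=y_t-R_Sx_t\ge0,\qquad b_t=b_{t-1}+d_t-R_Dx_t\ge0 .$$

### 2.1. Robust network formulation

Let $h_v>0$ and $p_k>0$ be the unit holding cost and backlog penalty. The *margin* of a link is its revenue minus the purchasing cost at its source. For each sink $k$, fix a *basic link* with the largest margin $\nu_k$, and let $R_B$ map each sink to its basic link. Let $q_\ell\ge0$ be the margin lost by using $\ell$ in place of the basic link. The cost of period $t$ is

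$$c_t=h^\top u_t+p^\top b_t+q^\top x_t .$$

Value final leftovers at their purchasing cost and final backlogs at $\nu$, as BHN do between subperiods. The profit is then $\sum_t\nu^\top d_t-\sum_tc_t$, so $\sum_tc_t$ is the profit lost relative to perfect information. All our examples and lower bounds have zero revenues and purchasing costs. In them, minimizing worst-case cost is the same as maximizing worst-case profit.

**Definition 1 (Cost ratio).** The cost ratio of a network is $\theta=\max_{\ell=(v,k)}h_v/p_k$.

### 2.2. Demand uncertainty and policies

Each $d_t$ is an arbitrary point of a compact convex set $\mathcal U$ of nonnegative vectors. This is the stationary case of BHN's infinite-horizon uncertainty set.

A *policy* $\pi$ chooses $y_t$ as a function of $d_1,\dots,d_{t-1}$ and $x_t$ as a function of $d_1,\dots,d_t$. Its worst-case total and long-run average costs are

$$C_T(\pi)=\sup_{d_1,\dots,d_T\in\mathcal U}\ \sum_{t=1}^Tc_t,\qquad g(\pi)=\limsup_{T\to\infty}\frac{C_T(\pi)}{T}.$$

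Their infima over all policies are $C_T^*$ and $g^*$. Since policies are deterministic, we may think of an adversary who chooses $d_t$ after seeing $y_t$.

In a *scenario instance*, the data are rational and $\mathcal U$ is the convex hull of an explicit list of demand vectors.

**Proposition 1.** *In a scenario instance, a policy defined on sequences of listed scenarios extends to all sequences in $\mathcal U$ without increasing any $C_T$.*

BHN allow shipments to depend on later demands within a subperiod, and their Remark 1 suggests that this changes little. In networks it can change a great deal, which is why we exclude it.

**Example 1.** Take $N$ sources, each with its own sink, and one more sink linked to all of them. Holding costs are 1 and penalties are $N$. In period 1, the common sink demands $N-1$ units. In period 2, one unit is demanded at an unknown dedicated sink. With hindsight shipments, the firm stocks one unit everywhere and keeps the right one, at total cost 1. A nonanticipative policy pays at least $N-1$ in period 2, as averaging over the $N$ sinks shows.

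## 3. Periodic-affine policies for multi-station networks

### 3.1. Policy formulation

The single-period cost and its robust optimum are

$$Q(y,d)=\min_{x\ge0}\big\{h^\top(y-R_Sx)+p^\top(d-R_Dx)+q^\top x:\ R_Sx\le y,\ R_Dx\le d\big\},$$

$$Z=\min_{w\ge0}\ \max_{d\in\mathcal U}\ Q(w,d). \tag{1}$$

In a scenario instance, (1) is a linear program of polynomial size.

**Definition 2 (Base-stock policy).** Let $w$ solve (1), and let $x(d)$ attain $Q(w,d)$. The base-stock policy $\pi_{\rm BS}$ sets

$$y_t=w+R_SR_Bb_{t-1},\qquad x_t=R_Bb_{t-1}+x(d_t).$$

This is the periodic-affine policy with one-period subperiods. Its leftovers never exceed $w$, so its orders are nonnegative. Its cost in period $t$ is $Q(w,d_t)\le Z$.

**Definition 3 (Reset policy).** An infinite-horizon policy is a reset policy if there are predetermined times $0=t_0<t_1<\cdots$ and levels $w^{(0)},w^{(1)},\dots$ such that, on every demand path,

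$$u_{t_i}\le w^{(i)}\le y_{t_i+1}\qquad\text{for all } i.$$

Every periodic-affine policy with nonanticipative shipments is a reset policy, whatever its partition of the horizon. The definition places no restriction on decisions between resets.

### 3.2. Analysis of initial backlog

BHN value a unit of backlog at the margin of its basic link. In a network it can be worth more. Stock ordered for a waiting customer can be diverted to an urgent one, and if none appears, it is delivered and incurs no holding cost.

**Example 2.** One source with holding cost 1 serves a patient sink with penalty $0.1$ and an urgent sink with penalty 10. Period 1 has one unit of patient demand. Period 2 has urgent demand in $[0,1]$.

With one-period subperiods, BHN's algorithm stocks 1 and then $10/11$, for a worst-case cost of $10/11$. Nothing is left over after period 1, so their Assumption 1 holds. However, stocking 0 and then 1 costs at most $0.2$. The policy returned by the algorithm therefore does not solve their dynamic program, contrary to their Theorem 3.

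The effect can persist under stationary demand. Take $N$ sources with holding cost $\theta$, each with a patient sink of penalty 1. Add a very urgent sink linked to all sources, and let each period bring one unit of demand at an unknown sink.

For large $N$, a base-stock policy pays about $\theta$ for its safety stock and about 1 for the patient customer it could not predict. Once a customer is waiting, a better policy stocks only that customer's source. That unit doubles as safety stock, and the cost is 1 per period.

### 3.3. Performance guarantee

No network is worse than this example.

**Theorem 1.** *For every network with cost ratio $\theta$, every set $\mathcal U$, and every $T$,*

$$C_T(\pi_{\rm BS})\le TZ\le(1+\theta)\,C_T^*.$$

*Consequently, $g(\pi_{\rm BS})\le(1+\theta)g^*$.*

The proof also gives a statement for BHN's criterion. The best worst-case profit of a base-stock policy is at least the optimal worst-case profit of the same network with penalties $(1+\theta)p$.

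## 4. Optimality of the guarantee

One would expect longer subperiods to close the gap. In the worst case they do not reduce it at all.

**Theorem 2.** *For every rational $\theta>0$ and every $\delta>0$, there is a scenario instance with cost ratio $\theta$ and $g^*>0$ in which every reset policy satisfies $g(\pi)\ge(1+\theta-\delta)g^*$.*

The same network shows that one-period subperiods are suboptimal under a discount factor close to one. BHN's leftover constraint is redundant for such subperiods, so their Theorem 4 fails as well.

We next drop every restriction on the form of the policy.

**Definition 4 (Polynomial-time policy).** A polynomial-time policy is a deterministic algorithm that receives a scenario instance, the horizon $T$ in unary, and the scenarios observed so far. It outputs the next order or shipment in polynomial time.

The base-stock policy is one such algorithm.

**Theorem 3.** *Fix a rational $\theta>0$ and $0<\delta<\theta$, and consider scenario instances with cost ratio $\theta$.*

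1. *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time policy satisfies $C_T(\pi)\le(1+\theta-\delta)C_T^*$ on all of them.*
2. *Approximating $C_T^*$, or $g^*$, within a factor $1+\theta-\delta$ is NP-hard.*

The first statement does not follow from the second. A policy need not know the optimal value. It can try a cheap mode of operation and abandon it if the demand reveals a weakness. Our construction makes such trials leave stock behind.

### 4.1. Network formulation

Fix integers $\Delta\ge10$ and $\kappa\ge1$, and graphs $G_1,\dots,G_m$ on $V=\{1,\dots,N\}$. Set

$$\varepsilon=1/\Delta,\quad T=\kappa\Delta^4,\quad \Lambda=(1+\theta)T,\quad M=\Lambda\Delta\max(1,1/\theta),\quad N_0=\lceil\Lambda\Delta/\theta\rceil+2.$$

From here on, constants in $O(\cdot)$ depend only on $\theta$.

A *product* is a tuple $j=(j_0,j_1,\dots,j_m)\in\{0,\dots,N_0\}\times V^m$. Let $j^\circ=(0,1,\dots,1)$. A *plan* is a pair $o=(j,r)$ of a product and a graph index, and $\mathcal O$ is the set of plans. The sources are as follows.

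| Source | One for each | Holding cost |
|---|---|---|
| main | product $j$ | $\theta$ |
| helper | pair $(r,i)$ with $i\in V$ | $\varepsilon/\kappa$ |
| license | graph index $r$ | $\varepsilon$ |
| filler | plan $o$ | $\theta M$ |
| reserve | (a single source) | $\varepsilon/(mN)$ |

The *kit* of plan $(j,r)$ consists of three sources, in this order: main $j$, helper $(r,j_r)$, and license $r$.

Each product $j$ has a *patient* sink with penalty 1, linked only to main $j$. All other sinks are *urgent* and have penalty $M$.

| Urgent sink | Linked to |
|---|---|
| check $(o,f)$, for $f=1,2,3$ | filler $o$ and the $f$-th source in the kit of $o$ |
| drain $(r,i)$ | helper $(r,i)$ and the reserve |
| filler pool | all fillers |
| main pool | all mains |

The cost ratio is $\theta$. Every scenario has a constant demand $\varepsilon$ at patient sink $j^\circ$. The remaining demands are:

- *Regular scenario $j$*: one unit at patient sink $j$, $|\mathcal O|-1$ units at the filler pool, and one unit at each drain $(r,i)$ such that $i$ is adjacent to $j_r$ in $G_r$.
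- *Check scenario $f$*: one unit at every check sink $(o,f)$ and, if $f\ne1$, one unit at the main pool.

### 4.2. Properties of the network

The fillers and checks force the firm to stock about one complete kit at all times. To avoid paying $\theta$ for the main unit, it must keep moving the kit to a product with a waiting customer. Each move leaves a helper behind, which remains until a neighboring vertex is demanded. Independent sets therefore determine how many helpers can accumulate.

**Proposition 2.** *If $\alpha(G_r)\le\kappa$ for some $r$, then some policy has $g(\pi)\le1+3\varepsilon$ and $C_T(\pi)\le(1+O(\varepsilon))T$.*

The licenses make it expensive to search for such a graph by trial.

**Proposition 3.** *Let $m=2^J$ with $J=\lceil2(1+\theta)\Delta^2\rceil$. Suppose each $G_r$ has an independent set $I_r$ of size $T$. Against any policy and from any state, an adversary can force a cost of at least $(1+\theta-O(\varepsilon))T$ in $T$ periods.*

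*Given the policy's decisions, the adversary runs in polynomial time. It consults the sets $I_r$ only as needed, and at least one of them is never consulted.*

The last property drives Theorem 3. If a policy with a good guarantee pays this much, then by Proposition 2 no graph has independence number at most $\kappa$. This includes the graph about which the adversary knew nothing.

## 5. Extensions

### 5.1. Networks with returns

Suppose stock can be returned at its purchasing cost, so that $y_t\ge u_{t-1}$ is replaced by $y_t\ge0$. Let $Z_L$ be the optimal $L$-period cost in this model. With $S$ scenarios, it is the value of a linear program on a tree with $S^L$ leaves.

The policy $\pi_L$ runs an optimal $L$-period policy in every subperiod of length $L$. It clears inherited backlog through the basic links, as in Definition 2.

**Theorem 4.** *In a scenario instance with returns and cost ratio $\theta$,*

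$$C_T(\pi_L)\le\lceil T/L\rceil Z_L,\qquad C_T^*\ge\frac{T-L-1}{L+1+\theta}\,Z_L .$$

*Hence $g(\pi_L)\le\big(1+\frac{1+\theta}{L}\big)g^*$. For fixed $\theta$ and $\delta>0$, some polynomial-time policy satisfies $C_T(\pi)\le(1+\delta)C_T^*$ on all such instances.*

The barrier of Section 4 is thus caused by the irreversibility of orders.

### 5.2. Exact solution of infinite-horizon problems

Even with returns, the exact optimum is out of reach.

**Theorem 5.** *Fix a rational $\theta>0$. No algorithm decides, given a scenario instance with cost ratio $\theta$ and an integer $D$, whether $g^*\le D$. This holds both with and without returns.*

In the proof, the backlog vector stores the state distribution of a probabilistic automaton, and the adversary supplies the input letters. It follows that no linear, mixed-integer linear, or semidefinite program computed from the data can have value $g^*$ on all instances, however large it is allowed to be.

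## 6. Discussion: Insights and Implications

**High penalties justify a simple policy.** Suppose that on every link the penalty is at least twenty times the holding cost. In our stationary model, the base-stock policy is then within 5% of the optimal cost, whatever the size of the network or the correlation across sinks.

**Resetting has its own price.** A predetermined level must cover every leftover that might occur. In Theorem 2, a good policy needs only one helper at a time, but a reset level must make room for all of them. More flexible decisions inside the subperiods cannot repair this.

**Scope.** The lower bounds are worst-case statements. Theorems 2 and 3 use large networks, widely different penalties, and items that may see no demand for a long time. They do not rule out gains from longer subperiods on particular data, such as those BHN report. Their uncertainty sets are scenario polytopes, and we do not prove them for symmetric budget sets. Theorem 1 does not cover seasonal demand or budgets that couple periods.

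## 7. Conclusions

For stationary robust newsvendor networks with backlogging and zero lead times, the simplest periodic-affine policy guarantees the factor $1+\theta$. No reset policy has a better guarantee, and no deterministic polynomial-time policy has one unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Returns permit arbitrarily good approximation, but the exact long-run problem is undecidable in both models.

It remains open whether the same computational threshold holds for independent stochastic demand, and what replaces it when lead times differ across sources.

## References

Alon N, Awerbuch B, Azar Y, Buchbinder N, Naor J (2009) The online set cover problem. *SIAM J. Comput.* 39(2):361–370.

Arora S, Safra S (1998) Probabilistic checking of proofs: A new characterization of NP. *J. ACM* 45(1):70–122.

Bandi C, Han E, Nohadani O (2019) Sustainable inventory with robust periodic-affine policies and application to medical supply chains. *Management Sci.* 65(10):4636–4655. arXiv:1806.06744.

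Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. *Math. Programming* 99(2):351–376.

Bertsimas D, Iancu DA, Parrilo PA (2010) Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* 35(2):363–394.

Blondel VD, Tsitsiklis JN (2000) The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41(2):135–140.

DeValve L, Myles J (2025) Approximation algorithms for dynamic inventory management on networks. *Management Sci.* 71(7):5893–5909.

Doğru MK, Reiman MI, Wang Q (2010) A stochastic programming based inventory policy for assemble-to-order systems with application to the W model. *Oper. Res.* 58(4):849–864.

El Housni O, Goyal V (2021) On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* 46(2):674–711.

Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2):268–292.

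Gamarnik D (2002) On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27(2):272–293.

Gimbert H, Oualhadj Y (2010) Probabilistic automata on finite words: Decidable and undecidable problems. *Proc. ICALP*, 527–538.

Goerigk M, Lendl S, Wulf L (2022) On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Krajíček J, Pudlák P, Takeuti G (1991) Bounded arithmetic and the polynomial hierarchy. *Ann. Pure Appl. Logic* 52:143–153.

Madani O, Hanks S, Condon A (2003) On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147:5–34.

Paz A (1971) *Introduction to Probabilistic Automata* (Academic Press).

Thomä S, Walther G, Schiffer M (2023) Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.

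Van Mieghem JA, Rudi N (2002) Newsvendor networks: Inventory management and capacity investment with discretionary activities. *Manufacturing Service Oper. Management* 4(4):313–335.

Veinott AF (1965) Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Sci.* 12(3):206–222.

## Appendix

### A. Proof of Proposition 1

For each $d\in\mathcal U$, fix a distribution on the listed scenarios with mean $d$. Given $d_1,d_2,\dots$, draw independent scenarios from these distributions, and use the expected decisions of the given policy.

The new decisions are nonanticipative. They are feasible because all constraints are linear. Costs are linear too, so the new total cost is an average of total costs on scenario paths. ∎

### B. Proof of Theorem 1

Fix any policy and any period. For each sink $k$, scale the shipments into $k$ down to a total of $\min\{d_{t,k},(R_Dx_t)_k\}$. The result is feasible for $Q(y_t,d_t)$, and its unmet demand is at most $b_t$.

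At most $b_{t-1,k}$ units are removed at sink $k$. Each adds at most $\theta p_k$ in holding cost and does not increase the link cost. Therefore

$$Q(y_t,d_t)\le c_t+\theta\,p^\top b_{t-1}. \tag{2}$$

Let the adversary choose $d_t$ to maximize $Q(y_t,\cdot)$. Then $Z\le c_t+\theta c_{t-1}$, with $c_0=0$. Summing over $t$ gives $TZ\le(1+\theta)C_T^*$.

For the profit statement, let the adversary maximize $Q(y_t,d)-\nu^\top d$ instead, and sum (2) in the same way. ∎

### C. Proof of Proposition 2

By Proposition 1, it suffices to treat the listed scenarios. We first describe a steady regime, in which there is a current product $j$ and the only backlog is one unit at its patient sink.

The policy stocks one unit at each source in the kit of $(j,r)$, one unit at every filler except filler $(j,r)$, and $mN$ units at the reserve. It also orders and delivers $\varepsilon$ units for the constant demand.

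In check scenario $f$, the sink $((j,r),f)$ is served by its kit source, and the other check sinks by their fillers. If $f\ne1$, main $j$ serves the main pool. The backlog remains at $j$.

In regular scenario $j'$, the fillers serve their pool and main $j$ clears the old backlog. Each drain with demand is served by its helper if that helper is stocked, and otherwise by the reserve. The new patient demand waits, and $j'$ becomes current.

The stocked helpers always correspond to an independent set of $G_r$, because all neighbors of $j'_r$ are drained before $j'_r$ is stocked. No main or filler stock is left over. Each period therefore costs at most 1 for backlog and $\varepsilon$ each for helpers, license, and reserve.

To reach this regime, keep $j^\circ$ current for the first $\Delta$ periods. Serve urgent demand as above, and serve no patient demand. This costs $O(\Delta^2)$ and builds a backlog of at least one unit at $j^\circ$. In the next period, clear all other backlog by additional orders. Since $\Delta^2\le\varepsilon T$, both bounds follow. ∎

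### D. Proof of Proposition 3

We first describe a type of adversary that is also used for Theorem 2. An *audit* starts in any state and lasts $T$ periods, numbered from 1. Some rule supplies vertices $j_1(t),\dots,j_m(t)$ after $y_t$ is seen.

In period 1, the audit plays the regular scenario with these coordinates and $j_0=1$. In period $t\ge2$, let $a_o=(1-y_t(\text{filler }o))^+$. If

$$\sum_v\Big(\sum_{o:\ v\text{ is the }f\text{-th kit source of }o}a_o-y_t(v)\Big)^+>\varepsilon \tag{3}$$

for some $f$, the audit plays check scenario $f$. Otherwise it plays the regular scenario $j(t)$ whose coordinate $j_0\in\{1,\dots,N_0\}$ minimizes main stock minus patient backlog.

Call a product *recent* at time $t$ if it equals $j(s)$ for some $s$ with $t-\Delta<s\le t$.

**Lemma 1.** *Suppose an audit has total cost less than $\Lambda$.*

1. *All its scenarios are regular, and the urgent backlog, summed over sinks and periods, is less than $\varepsilon$.*
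2. *For each $t\ge2$, there are nonnegative weights on plans, with total $1-5\varepsilon$, such that each main, helper, and license holds at least the total weight of the plans whose kits contain it.*
3. *Let $\rho_t$ be the weight of the plans whose product is recent at time $t$. For every $\tau\le T+1$,*

$$\sum_{t<\tau}c_t\ \ge\ (1+\theta)(\tau-1)-\theta\sum_{\Delta<t<\tau}\rho_t-O(\varepsilon T). \tag{4}$$

*Proof.* For part 1, the summed urgent backlog is less than $\Lambda/M\le\varepsilon$. If (3) ever held, the check scenario would leave urgent backlog above $\varepsilon$. Hence all scenarios are regular.

For part 2, suppose $\sum_oa_o<1-2\varepsilon$. The fillers then hold more than $|\mathcal O|-1+2\varepsilon$. They can ship at most $|\mathcal O|-1+\varepsilon$, so their holding cost exceeds $\theta M\varepsilon\ge\Lambda$, which is impossible. Thus $\sum_oa_o\ge1-2\varepsilon$. Since (3) fails, reducing the weights by a total of at most $\varepsilon$ for each $f$ gives the stock inequalities. Scale the result down to total $1-5\varepsilon$.

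For part 3, suppose the minimum defining $j_0$ exceeds $\varepsilon$. The other $N_0-1$ candidate mains then have total leftover above $(N_0-2)\varepsilon\ge\Lambda/\theta$, which is again impossible. So patient sink $j(t)$ ends period $t$ with backlog at least $1-\varepsilon$.

Let $z_t$ be the amount shipped in period $t$ from mains of products that are not recent. These mains hold at least $1-5\varepsilon-\rho_t$. For $t>\Delta$, it follows that

$$c_t\ge1-\varepsilon+\theta(1-5\varepsilon-\rho_t-z_t).$$

The shipments in $\sum_{t>\Delta}z_t$ are of three kinds.

- Shipments to urgent sinks total less than $\varepsilon$, since regular scenarios put no demand on urgent sinks linked to mains.
- Shipments for the constant demand of the audit total at most $\varepsilon T$.
- Every other unit has paid a penalty in at least $\Delta$ periods of the audit. These units total at most $\Lambda/\Delta$.

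Thus $\sum_{t>\Delta}z_t=O(\varepsilon T)$. Ignoring the first $\Delta$ periods loses a further $(1+\theta)\Delta=O(\varepsilon T)$, and (4) follows. ∎

*The adversary.* Maintain a set $\mathcal A$ of unexposed graph indices, initially all $m$. In period $t\ge2$, after seeing $y_t$, repeat the following step while $|\mathcal A|>1$ and the licenses of $\mathcal A$ hold at least $\varepsilon$ in total: *expose* the half of $\mathcal A$ with the largest license stocks, and remove it from $\mathcal A$.

Set $j_r(t)=1$ for $r\in\mathcal A$. For exposed $r$, let $j_r(t)$ be the $t$-th vertex of $I_r$. Run the audit with this rule. It takes polynomial time and consults $I_r$ only for exposed $r$. The set $\mathcal A$ never becomes empty.

If the audit costs at least $\Lambda$, we are done. Assume otherwise, so that Lemma 1 applies.

*Frozen stock.* Call every license *frozen* from period 2. For $i\in I_r$, call helper $(r,i)$ frozen from the period in which $r$ is exposed. All scenarios are regular and $I_r$ is independent, so the sinks of a frozen source receive no further demand. Such a source can ship only against existing urgent backlog.

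No sink is linked to two frozen sources. By part 1 of Lemma 1, all frozen sources together ship less than $\varepsilon$ while frozen.

Let $\tau\ge2$ be the first period in which, after its exposures, either $|\mathcal A|=1$ or the frozen helpers hold at least $(1+\theta)\kappa\Delta$. Put $\tau=T+1$ if there is no such period.

*Periods from $\tau$ on.* If $|\mathcal A|=1$, there have been $J$ exposures, each involving license stock of at least $\varepsilon/2$. The licenses then cost at least

$$\varepsilon(J\varepsilon/2-\varepsilon)\ge1+\theta-\varepsilon$$

in every remaining period. In the other case, the frozen helpers cost at least $(\varepsilon/\kappa)((1+\theta)\kappa\Delta-\varepsilon)\ge1+\theta-\varepsilon$ in every remaining period.

*Periods before $\tau$.* At most $J\Delta$ periods $t$ have an exposure in $(t-\Delta,t]$. For these, use $\rho_t\le1$. For every other $t$ with $\Delta<t<\tau$, the unexposed licenses hold less than $\varepsilon$, so part 2 of Lemma 1 gives

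$$\rho_t\le\varepsilon+\sum_{r\text{ exposed}}\ \sum_{t-\Delta<s\le t}y_t\big(\text{helper }(r,j_r(s))\big).$$

Each helper on the right is frozen, and it appears for at most $\Delta$ values of $t$. Its stock at those times is at most its stock in period $\tau-1$ plus what it ships while frozen. By the definition of $\tau$,

$$\sum_{\Delta<t<\tau}\rho_t\le J\Delta+\varepsilon T+\Delta\big((1+\theta)\kappa\Delta+\varepsilon\big)=O(\varepsilon T),$$

where we used $\varepsilon T=\kappa\Delta^3$. Substituting in (4) and adding the periods from $\tau$ on proves the proposition. ∎

### E. Proof of Theorem 2

Use the network of Section 4.1 with $m=\kappa=1$, and let $G_1$ be the complete graph on $N=T$ vertices. Proposition 2 gives $g^*\le1+3\varepsilon$. Fix a reset policy.

Suppose one of its levels puts at least $(1+\theta)\Delta$ units on the helpers. Play check scenario 1 forever. No helper can ship, so the cost is eventually at least $1+\theta$ in every period.

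Otherwise, every level puts less than $(1+\theta)\Delta$ on the helpers. Let $\bar w_t(i)$ be the level of helper $(1,i)$ at the first reset time that is at least $t$. On every path,

$$y_t(\text{helper }(1,i))\le\bar w_t(i)+\big(\text{backlog at its sinks after period }t-1\big). \tag{5}$$

Indeed, the adversary could repeat a regular scenario with $j_1=i$ until that reset. This sends no demand to the helper's sinks, so a violation of (5) would leave more than the reset level.

Run an audit in which $j_1(s)$ minimizes $\sum_{s\le t<s+\Delta}\bar w_t(i)$ over $i\in V$. By averaging, the minimum is at most $(1+\theta)\Delta^2/N$. If the audit costs less than $\Lambda$, then Lemma 1 and (5) give

$$\sum_{t>\Delta}\rho_t\le\frac{T(1+\theta)\Delta^2}{N}+\Delta\varepsilon=O(\varepsilon T).$$

By (4) with $\tau=T+1$, the audit costs at least $(1+\theta-O(\varepsilon))T$ in either case.

Repeating audits shows that $g(\pi)\ge1+\theta-O(\varepsilon)$. A sufficiently large $\Delta$ gives the stated ratio. Since $\pi_{\rm BS}$ is a reset policy, Theorem 1 also gives $g^*>0$.

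Finally, suppose the level is constant and costs are discounted by $\beta$. The bound of the first case then holds from period 1, and the bound of the second holds in every block of $T$ periods. The policy of Proposition 2 has a fixed start-up cost. The separation therefore persists for $\beta$ close to one. ∎

### F. Proof of Theorem 3

We use the following result of Feige et al. (1996) and Arora and Safra (1998). For every constant $K>1$, given a graph $G$ and an integer $\kappa\ge1$, it is NP-hard to distinguish $\alpha(G)\le\kappa$ from $\alpha(G)\ge K\kappa$.

Take $K=\Delta^4$, and call the two kinds of graphs *small* and *large*. Let $m$ be as in Proposition 3. For fixed $\theta$ and $\Delta$, the number $m$ is constant, so the network and its horizon have size polynomial in $N$.

Let $\gamma_0=1+O(\varepsilon)$ and $\gamma_1=1+\theta-O(\varepsilon)$ be rational per-period bounds from Propositions 2 and 3. Fix $\Delta$ so large that

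$$(1+\theta-\delta)\gamma_0<\gamma_1. \tag{6}$$

*Part 2.* Set every $G_r$ equal to $G$. If $G$ is small, then $C_T^*/T$ and $g^*$ are at most $\gamma_0$. If $G$ is large, both are at least $\gamma_1$. For $g^*$, this follows by repeating the adversary of Proposition 3. By (6), an approximation within $1+\theta-\delta$ distinguishes the two cases.

*Part 1.* Suppose a polynomial-time policy has the stated guarantee. Fix $N$ and $\kappa$. For every large graph on $V$, fix an independent set of size $T$.

A *hint* consists of an index $r$ and large graphs for the other $m-1$ positions, together with their independent sets. To apply the hint to a graph $G$, insert $G$ in position $r$ and simulate the policy against the adversary of Proposition 3. Abort if the adversary asks for $I_r$. The hint *certifies* $G$ if the simulation finishes with cost at least $\gamma_1T$. This test takes polynomial time.

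No hint certifies a small graph. In that case $C_T^*\le\gamma_0T$, so by (6) the policy costs less than $\gamma_1T$ on every path.

Now let $\mathcal B$ be any nonempty family of large graphs. By Proposition 3, every tuple in $\mathcal B^m$ has a position whose graph is certified by the hint formed from the other positions. There are $|\mathcal B|^m$ tuples and $m|\mathcal B|^{m-1}$ such hints. Hence some hint certifies at least $|\mathcal B|/m$ members of $\mathcal B$.

Start with all large graphs, choose such a hint, remove the graphs it certifies, and repeat. There are fewer than $2^{N^2}$ graphs, so at most $mN^2+1$ hints certify every large graph.

These hints, for all $\kappa\le N$, form advice of polynomial length. With this advice, large and small graphs can be distinguished in polynomial time. Therefore $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

### G. Proof of Theorem 4

Each subperiod of $\pi_L$ costs at most $Z_L$, which gives the upper bound.

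For the lower bound, fix a policy and a history ending with backlog $b$. We claim that the adversary can force a cost of at least $Z_L-\theta p^\top b$ in the next $L$ periods.

To see this, build a policy for the empty initial state. It uses the same stock vectors, which returns make possible. It makes the same shipments, except that it omits the first $b_k$ units sent to each sink $k$. Its backlogs are nonnegative and no larger than the original ones. Each omitted unit is held for one period, at cost at most $\theta p_k$. On every path, its cost thus exceeds the original cost by at most $\theta p^\top b$. On some path its cost is at least $Z_L$, which proves the claim.

Let $\gamma=Z_L/(L+1+\theta)$. The adversary works in cycles. It plays arbitrarily until some period costs at most $\gamma$. At that point $p^\top b\le\gamma$, so it can force a cost of at least $Z_L-\theta\gamma=(L+1)\gamma$ in the next $L$ periods.

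Every completed cycle has average cost at least $\gamma$. In an unfinished cycle, all but at most $L+1$ periods cost more than $\gamma$. Hence $C_T^*\ge(T-L-1)\gamma$, and the long-run bound follows.

For the last statement, choose $L$ with $(1+\theta)/L\le\delta/2$. Then $\pi_L$ has ratio at most $1+\delta$ once $T$ exceeds a constant depending on $\theta$ and $\delta$. For shorter horizons, solve the linear program on the full scenario tree. ∎

### H. Proof of Theorem 5

A probabilistic automaton has a start state, a set of accepting states, and a rational column-stochastic matrix $P_\sigma$ for each letter $\sigma$. It is undecidable whether some word is accepted with probability greater than $1/2$ (Paz 1971; see Gimbert and Oualhadj 2010). Call the automaton *safe* if no such word exists.

We may assume that some state is not accepting. Add copies of the start state, with the same outgoing transitions and acceptance status, to obtain a set $\mathcal S_0$ of start states with $\theta(|\mathcal S_0|-1)>1$. Let $n$ be the total number of states and $D$ a common denominator of the transition probabilities. Write $\mathbf 1_s$ for the unit vector of state $s$.

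*The network.* Each state $i$ has a *hub* source and $nD$ *token* sources. Of these tokens, $D$ are *readers* and $(n-1)D$ are *writers*. All holding costs are $\theta$. Each state has a patient sink with penalty 1, linked only to its hub. Every other sink below is urgent, with penalty $\theta+2$. The cost ratio is $\theta$.

For each letter $\sigma$, partition the tokens into sets $K_{\sigma,1},\dots,K_{\sigma,n}$. The set $K_{\sigma,j}$ contains the readers of $j$ and $D(1-P_\sigma(j,i))$ writers of each state $i$. This is possible because $\sum_j(1-P_\sigma(j,i))=n-1$.

There are three kinds of scenarios, each with total demand $4nD$.

- *Letter $\sigma$.* For each $j$, demand $2D$ at patient sink $j$ and $2D$ at an urgent sink linked to hub $j$ and $K_{\sigma,j}$.
- *Restart $s\in\mathcal S_0$.* For each $j$, demand $D$ at patient sink $j$ and $2D$ at a *restart sink* linked to hub $j$ and its readers. Add $D$ at patient sink $s$, and $(n-1)D$ at an urgent sink linked to all writers.
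- *Test of an inequality $y(A)\ge\lambda$.* Demand $\lambda$ at an urgent sink linked to $A$, and $4nD-\lambda$ at an urgent sink linked to all sources.

The tested inequalities are:

1. $y(\text{hub }j)\ge3D$, for every $j$.
2. $y(A)\ge1$, for every set $A$ consisting of one token from each state.
3. $y(A)\ge1/2$, for one set $A$ consisting of one token from each nonaccepting state.

For a probability vector $a$, the *clean state* $a$ has patient backlog $Da$, no urgent backlog, and no leftovers. Its *nominal stock* is $3D$ at each hub and $a_i$ at each token of state $i$.

*A safe automaton gives $g^*\le D$.* Use the nominal stock in clean state $a$. Under letter $\sigma$, the set $K_{\sigma,j}$ holds $D(1+a_j-(P_\sigma a)_j)\le2D$. Ship it to its urgent sink, and let hub $j$ supply the rest. The hub sends its remaining $D(2+a_j-(P_\sigma a)_j)$ units to its patient sink. The result is the clean state $P_\sigma a$.

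In the same way, restart $s$ leads to the clean state $\mathbf 1_s$. Safety implies that the nominal stock passes every test, so tests leave the state unchanged. Each period costs $D$.

From the empty state, act as though the state were $\mathbf 1_s$ for some $s\in\mathcal S_0$. At the first scenario that is not a test, ship $D$ fewer units to patient sink $s$. This is possible because the prescribed shipment is at least $D$. The backlog is then correct, and the leftover is reused at the hub, for a one-time cost $\theta D$. No returns are needed, and Proposition 1 extends the policy to $\mathcal U$.

*An unsafe automaton gives $g^*>D$.* We allow returns, which can only help the firm. Let $B_t$ be the total urgent backlog, and define

$$\tilde c_t=c_t-\theta B_t+\theta B_{t-1}.$$

Since $B_0=0$, we have $\sum_{t\le T}\tilde c_t\le\sum_{t\le T}c_t$. In $\tilde c_t$, a unit of current patient backlog costs 1 and a unit of current urgent backlog costs 2.

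**Claim 1.** *For any state and stock vector, some restart $s$ forces $\tilde c_t\ge D$. If equality holds, the next state is the clean state $\mathbf 1_s$.*

Let $e_j$ be the stock of hub $j$ and its readers, minus $3D$, minus the backlog at patient sink $j$. Choose $s\in\mathcal S_0$ with the smallest $e_s$. After restart $s$, the patient and restart sinks of $s$ have a combined backlog of at least $D-e_s$.

If $e_s>0$, the hubs and readers of the other start states have leftovers of at least $(|\mathcal S_0|-1)e_s-B_{t-1}$. Therefore

$$\tilde c_t\ge D-e_s+\theta(|\mathcal S_0|-1)e_s>D.$$

If $e_s\le0$, the combined backlog alone gives $\tilde c_t\ge D$. Equality requires exactly $D$ units of backlog at patient sink $s$ and no other cost. This proves Claim 1.

**Claim 2.** *Suppose that in clean state $a$, the firm achieves $\tilde c_t\le D$ under every scenario. Then $a$ gives the accepting states probability at most $1/2$, and each letter $\sigma$ leads to the clean state $P_\sigma a$ with $\tilde c_t=D$.*

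Equality holds in Claim 1. Balancing stock against demand in that restart gives $e_j=0$ for every $j$, and total stock $4nD$. Under every scenario, total backlog minus total leftover therefore remains $D$. The bound $\tilde c_t\le D$ then rules out leftovers and urgent backlog. In particular, all tested inequalities hold.

Let $a_i'$ be the smallest stock among the tokens of state $i$. Tests of type 2 give $\sum_ia_i'\ge1$, so the tokens hold at least $nD$. Tests of type 1 give the hubs at least $3nD$. Since the total is $4nD$, each hub holds $3D$ and each token of state $i$ holds $a_i'$.

Now $e_i=0$ gives $a'=a$, so the stock is nominal. Test 3 gives the acceptance bound. Under letter $\sigma$, hub $j$ and $K_{\sigma,j}$ can ship only to their common urgent sink and to patient sink $j$. As nothing is left over and no urgent demand waits, the new patient backlog is $DP_\sigma a$. This proves Claim 2.

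Let $\omega$ be a word accepted with probability greater than $1/2$, and put $H=|\omega|+2$. Minimize

$$\max_{\text{scenario paths}}\ \sum_{t=1}^{H}(\tilde c_t-D)$$

over all initial states and all policies on the $H$-period scenario tree. This is a feasible finite linear program. By Claim 1, its value $\eta$ is nonnegative, so the minimum is attained.

Suppose $\eta=0$, and take an optimal solution. At any node reached with accumulated excess zero, every scenario must give $\tilde c_t\le D$. Otherwise the adversary could play that scenario and then apply Claim 1 until the end.

Claim 1 thus leads from the root to a clean state $\mathbf 1_s$ with zero excess. Claim 2 then carries the state along the letters of $\omega$, still with zero excess. Applied once more in period $H$, it shows that $\omega$ is accepted with probability at most $1/2$, a contradiction.

Hence $\eta>0$. Against any policy, the adversary can force an excess of at least $\eta$ in every block of $H$ periods, so $g^*\ge D+\eta/H$. We conclude that $g^*\le D$ if and only if the automaton is safe. ∎
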